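\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\pt{\partial}
\def\e{\epsilon}
\def\vp{\varphi}
\def\om{\omega}
\def\Om{\Omega}
\def\la{\lambda}
\def\La{\Lambda}
\def\al{\alpha}
\def\be{\beta}
\def\de{\delta}
\def\ga{\gamma}
\def\Ga{\Gamma}
\def\si{\sigma}
\def\vt{\vartheta}
\def\df{\,\mathrm d}
\def\mcA{\mathcal A}
\def\mcC{\mathcal C}
\def\mcD{\mathcal D}
\def\mcE{\mathcal E}
\def\mcL{\mathcal L}
\def\mcN{\mathcal N}
\def\mcQ{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Ran}{Ran}
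\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Null controllability of fully degenerate parabolic equations on the cube: an integral condition at the edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\pt_t\vp-\Div(w\nabla\vp)=f$ on the cube $(0,1)^N$, $N\ge2$, and on other products of smooth bounded domains. The scalar coefficient $w$ is a product of regular nondecreasing functions of the distances to the faces, and it may vanish on every face. We prove null controllability from any space-time set of positive measure under two conditions: $1/w$ is integrable along transversal segments issuing from the boundary points other than vertices, and $w$ vanishes to order less than two at the vertices. The second condition follows from the first for $N\ge3$ and for power weights. For $w=\prod_i x_i^{\al_i}(1-x_i)^{\be_i}$ and control regions compactly contained in the cube, null controllability in arbitrary time holds if and only if the largest order $a$ of vanishing along an edge is less than one. For $0<a<1$, the logarithm of the small-time cost has the exact order $T^{-1/(1-a)}$. On the square, for a class of borderline weights containing $x_2\log^\be(e/x_2)$, $\be\ge0$, null controllability from every open set holds if and only if $1/w$ is integrable.
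\end{abstract}

\section{Introduction}

A uniformly parabolic equation with regular coefficients can be steered to rest in any time from any open set \cite{FI,LR}, and even from sets of positive measure \cite{AEWZ,BM}. For degenerate equations, the answer depends on the order of the degeneracy and on the directions in which it occurs. We refer to \cite{ACF,CMV1} for one space dimension, and to \cite{AAF,CMV2} for planar equations whose diffusion degenerates in the normal direction. For Grushin-type operators there is a critical order above which null controllability fails \cite{BCG}, and at the critical order it may fail in every time \cite{Koenig}.

Fully degenerate equations, whose diffusion vanishes at the boundary in all directions, have been considered only recently. Yang, Gu and Zhou \cite{YGZ} proved that $\pt_t\vp-\Div(x_2^\al\nabla\vp)=f$ on $(0,1)^2$ is null controllable from every open rectangle when $0<\al<1$. Yang, Gu, Shokor and Zhou \cite{YGSZ} showed that, for controls separated from the degenerate side, this fails in every time when $1<\al<2$ and in small time when $\al=1$. The strongest result known to us is due to Liu and Wu \cite{LW}. They proved a sharp spectral inequality for a Lipschitz elliptic matrix multiplied by the $\al$-th power of the distance to the degenerate boundary, on $C^2$ domains of any dimension and on the square with one degenerate side. For $0<\al<1$ they deduced null controllability from measurable sets, and found the exact order of the cost for examples on the square and the disk. In these three papers the coefficient vanishes like a fixed power on a hypersurface without corners. This leaves two questions. What happens when several degenerate faces meet? And which property of the coefficient lies behind the condition $\al<1$?

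To address them, we consider
\begin{equation}\label{eq}
\begin{cases}
\pt_t\vp-\Div(w\nabla\vp)=f&\text{in }Q=\Om\times(0,T),\\
\vp=0&\text{on }\pt\Om\times(0,T),\\
\vp(0)=\vp^0&\text{in }\Om,
\end{cases}
\end{equation}
with the boundary condition understood as in Section \ref{S2}. Here $\Om=\Om_1\times\dots\times\Om_n\subset\R^N$, $N\ge2$, and each $\Om_i$ is a bounded connected open set with $C^\infty$ boundary, possibly an interval. The main example is the cube; smooth domains and cylinders are also included. A \emph{face} is the product of a component of one $\pt\Om_i$ with the closures of the other factors. A \emph{vertex} is a point lying on $N$ faces, so that only boxes have vertices.

A \emph{profile of order} $\al\in[0,\infty)$ is a positive nondecreasing function $\rho\in C^2((0,\infty))$ such that $p(s)=s\rho'(s)/\rho(s)$ satisfies $p(s)\to\al$ and $sp'(s)=O(1)$ as $s\to0^+$. To each face $\Ga$ we attach a profile $\rho_\Ga$, with corresponding $p_\Ga$ and $\al_\Ga$, and we take
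\begin{equation}\label{weight}
w(x)=w_0(x)\prod_\Ga\rho_\Ga(\dist(x,\Ga)),
\end{equation}
where $w_0$ is positive and Lipschitz on $\overline\Om$. For $z\in\pt\Om$, put $w_z(s)=\prod_{\Ga\ni z}\rho_\Ga(s)$ and $a_z=\sum_{\Ga\ni z}\al_\Ga$. Our hypotheses are
\begin{align}
&\int_0^1\frac{\df s}{w_z(s)}<\infty\quad\text{for every $z\in\pt\Om$ that is not a vertex},\tag{H1}\label{H1}\\
&a_z<2\quad\text{for every vertex }z.\tag{H2}\label{H2}
\end{align}
On a box it suffices to check \eqref{H1} on the one-dimensional edges. It forces $a_z\le1$ there, and hence $a_z\le N/(N-1)$ at the vertices. Thus \eqref{H2} follows from \eqref{H1}, unless $N=2$ and two adjacent sides both have order exactly one.

We prove that, under \eqref{H1} and \eqref{H2}, equation \eqref{eq} is null controllable by bounded controls from every subset of $Q$ of positive measure. We then show that \eqref{H1} is sharp in two classes. The first consists of the power weights on the cube,
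\begin{equation}\label{power}
w(x)=\prod_{i=1}^Nx_i^{\al_i}(1-x_i)^{\be_i},\quad\al_i,\be_i\ge0,\qquad a:=\max_{1\le j\le N}\sum_{i\ne j}\max\{\al_i,\be_i\}.
\end{equation}
For control regions compactly contained in the cube, null controllability in arbitrary time is equivalent to $a<1$, and we determine the order of the cost for $0<a<1$. For example, the threshold for $w=(x_1\cdots x_N)^\al$ is $\al=1/(N-1)$. So faces that are harmless separately may destroy controllability along a common edge, whereas the order at a vertex may exceed one. The second class consists of borderline weights $w=\rho(x_2)$ on the square, described in \eqref{border}. For these, null controllability from every open set is equivalent to $1/w\in L^1(\Om)$. The theorem of \cite{YGZ} is the case $N=2$, $w=x_2^\al$ of our positive result. Unlike \cite{LW}, we treat only scalar coefficients and do not prove a spectral inequality. We do not claim that \eqref{H1} is necessary for all weights \eqref{weight}.

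When $w$ depends on all the variables, they cannot be separated. We instead collect the time derivatives of a low-frequency solution into one $\ell^2$-valued function and apply a stationary Carleman estimate to it. The Carleman weight has zero normal derivative on every face, and it is strongly convex across a boundary layer which becomes thinner near the vertices.

The paper is arranged as follows. Section \ref{S2} contains the functional setting and the Hardy-type inequalities. In Section \ref{S3} we derive the Carleman estimate and the controllability theorem. Section \ref{S4} is devoted to the negative results.

Our main results are Theorems \ref{T-control}, \ref{T-power} and \ref{T-border}.

\section{Preliminaries}\label{S2}

This section introduces the weighted spaces, the boundary layer and the notion of solution. We write $A\simeq B$ when $A/B$ lies between two positive constants, and $\langle y\rangle=(1+y^2)^{1/2}$. The norm of $L^2(\Om)$ is denoted by $\|\cdot\|$.

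\subsection{Weighted Sobolev spaces}

Let $H_0^1(\Om;w)$ be the completion of $C_0^\infty(\Om)$ for the norm given by
\[
\|u\|_{H^1(\Om;w)}^2=\int_\Om(u^2+w|\nabla u|^2)\df x,
\]
and let $\mcA=-\Div(w\nabla\,\cdot\,)$ be the nonnegative self-adjoint operator in $L^2(\Om)$ with this form domain.

Fix $s_0\in(0,\frac18)$ so small that, in each $\overline{\Om_i}$, the closed $2s_0$-neighborhoods of the boundary components are disjoint and the distance to the boundary is smooth in them. Let $\theta$ be smooth, with $0\le\theta'\le1$, $\theta(s)=s$ on $[0,s_0]$, and $\theta$ constant on $[2s_0,\infty)$. Writing $x=(x^1,\dots,x^n)$ with $x^i\in\Om_i$, set
\[
d_i(x)=\theta(\dist(x^i,\pt\Om_i)),\qquad d=\min_id_i,\qquad r(x)=\theta(\dist(x,\{\text{vertices}\})),
\]
with $r=\theta(2s_0)$ if there is no vertex. The functions $d_i$ and $r^2$ are smooth on $\overline\Om$, and $|\nabla d_i|\le1$, with equality where $d_i<s_0$. Moreover,
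\begin{equation}\label{geom}
d_i\le r\le\tfrac14,\qquad\nabla d_i\cdot\nabla d_j=0\quad(i\ne j),\qquad|\nabla d_i\cdot\nabla r^2|\le Cd_i.
\end{equation}
A point where $\nabla d_i\ne0$ is within distance $2s_0$ of exactly one face $\Ga$ arising from $\Om_i$, and there we write $p_i=p_\Ga$. Then $p_i\ge0$ and
\begin{equation}\label{logw}
\nabla\log w=\sum_i\frac{p_i(d_i)}{d_i}\nabla d_i+O(1)\quad\text{a.e. in }\Om.
\end{equation}

\begin{lemma}\label{L-Hardy}
Let $\Ga$ be a face, $d_\Ga=\dist(\cdot,\Ga)$, and $\nu\in(0,2]$ with $\nu\ne1+\al_\Ga$. There are $s_1,C>0$ such that
\begin{equation}\label{Hardy}
\int_\Om d_\Ga^{-\nu}u^2w\df x\le C\int_\Om d_\Ga^{2-\nu}|\nabla u|^2w\df x
\end{equation}
for all $u\in H_0^1(\Om;w)$ vanishing where $d_\Ga\ge s_1$. If \eqref{H2} holds, then also
\begin{equation}\label{Hardy-v}
\int_\Om r^{-2}u^2w\df x\le C\|u\|_{H^1(\Om;w)}^2\quad\text{for all }u\in H_0^1(\Om;w).
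\end{equation}
\end{lemma}

\begin{proof}
By \eqref{geom} and \eqref{logw}, near $\Ga$ we have
\[
\Div(wd_\Ga^{1-\nu}\nabla d_\Ga)=wd_\Ga^{-\nu}\big[1-\nu+p_\Ga(d_\Ga)+O(d_\Ga)\big].
\]
If $s_1$ is small, the bracket has a fixed sign and is bounded away from zero for $d_\Ga<2s_1$. For $u\in C_0^\infty(\Om)$ supported in this set, multiply by $u^2$, integrate by parts and use the Cauchy--Schwarz inequality. This gives \eqref{Hardy}, and the general case follows by density.

Under \eqref{H2}, each vertex lies on a face $\Ga$ with $\al_\Ga<1$, and $d_\Ga\le r$ near that vertex. Applying \eqref{Hardy} with $\nu=2$ to $u$ times a fixed cutoff, we get \eqref{Hardy-v}.
\end{proof}

\subsection{The boundary layer}

Throughout this subsection we assume \eqref{H1} and \eqref{H2}.

\begin{lemma}\label{L-W}
There exist $\ga\in(0,1)$, a number $\nu\in(\frac32,2)$ different from all $1+\al_\Ga$, and a positive continuous function $W$ on $(0,1]$ with $\int_0^1\df s/W(s)<\infty$, such that
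\begin{gather}
C^{-1}(t/s)^\ga\le W(t)/W(s)\le C(t/s)^{3/2}\quad\text{for }0<s\le t\le1,\label{W1}\\
w\ge C^{-1}r^\nu W(d/r)\quad\text{in }\Om.\label{W2}
\end{gather}
For the weight \eqref{power} with $0<a<1$, one can take $W(s)=s^a$.
\end{lemma}

\begin{proof}
Since $sw_z'(s)/w_z(s)\to a_z$, for every $\e>0$ we have
\begin{equation}\label{Potter}
C_\e^{-1}(t/s)^{a_z-\e}\le w_z(t)/w_z(s)\le C_\e(t/s)^{a_z+\e}\quad\text{for }0<s\le t\le1,
\end{equation}
and similarly for each profile. Let $W$ be the minimum of $s^{3/4}$ and of the finitely many functions $w_z$ for which $z$ is not a vertex and $a_z\ge\frac34$. By \eqref{H1}, these $a_z$ are at most one and $1/W$ is integrable. Hence \eqref{W1} holds with $\ga=\frac12$. For \eqref{power} we take instead $W=s^a$ and $\ga=a$. In both cases, $W\le Cw_z$ whenever $z$ is not a vertex.

The profiles are nondecreasing, so $w\ge C^{-1}w_z(d)$ near such a point $z$. This gives \eqref{W2} away from the vertices. Near a vertex $z$, choose coordinates in which $z=0$, $d_i=x_i$ and $x_N=\max_ix_i\simeq r$. Let $z'$ be an interior point of the edge on the $x_N$-axis. By \eqref{Potter},
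\[
w\ge C^{-1}\rho_{\{x_N=0\}}(r)\,w_{z'}(d)\ge C_\e^{-1}r^{a_z+2\e}w_{z'}(d/r).
\]
By \eqref{H2}, we obtain \eqref{W2} for every $\nu<2$ close enough to $2$.
\end{proof}

Put $\kappa=1-\nu/2$. For a large parameter $\tau$, define
\begin{equation}\label{scales}
r_*=\tau^{-1/\kappa},\quad R=(r^2+r_*^2)^{1/2},\quad\La=\tau R^\kappa,\quad\de=R/\La,\quad\la_\tau=\tau^2W(1/\tau).
\end{equation}
The function $\de$ is the local width of the boundary layer. We have
\begin{equation}\label{scales2}
\begin{gathered}
R\le1,\qquad1\le\La\le\tau,\qquad r_*\le\de\le\tau^{-1},\qquad R^\nu=\tau^2\de^2,\qquad C^{-1}\tau^{1/2}\le\la_\tau\le C\tau^2,\\
|\nabla R|\le1,\qquad|\nabla\de|\le1,\qquad|\nabla^2R|\le C/R,\qquad|\nabla d_i\cdot\nabla R|\le Cd_i/R.
\end{gathered}
\end{equation}
We also fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\begin{lemma}\label{L-layer}
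For large $\tau$, with $C$ independent of $\tau$,
\begin{gather}
\la_\tau/w\le C\de^{-2}\max\{(\de/d)^\ga,(\de/d)^\nu\}\quad\text{in }\Om,\label{layer1}\\
\la_\tau\|u\|^2\le C\int_\Om(|\nabla u|^2+\de^{-2}u^2)w\df x\quad\text{for all }u\in H_0^1(\Om;w).\label{layer2}
\end{gather}
\end{lemma}

\begin{proof}
If $r\ge r_*$, then $r\simeq R$, and Lemma \ref{L-W} gives
\[
w\ge C^{-1}R^\nu W(d/R)\ge C^{-1}\tau^2\de^2W(1/\La)\min\{(d/\de)^\ga,(d/\de)^\nu\},
\]
where $W(1/\La)\ge C^{-1}W(1/\tau)$. If $r<r_*$, then $\de\simeq R$ and
\[
w\ge C^{-1}r^\nu(d/r)^\nu\ge C^{-1}\tau^2\de^2(d/\de)^\nu.
\]
This proves \eqref{layer1}. To deduce \eqref{layer2}, it remains to bound $\int_{\{d<\de\}}\de^{\nu-2}d^{-\nu}u^2w\df x$ by the right-hand side of \eqref{layer2}. This follows by applying \eqref{Hardy} to $\de^{\nu/2-1}\chi(d_\Ga/\de)u$ for each face $\Ga$.
\end{proof}

\subsection{Mild solutions}

Let $S(t)=e^{-t\mcA}$, and let $\Pi_\la$ be the spectral projection of $\mcA$ for $[0,\la]$. For $\vp^0\in L^2(\Om)$ and $f\in L^2(Q)$, the solution of \eqref{eq} is
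\[
\vp(t)=S(t)\vp^0+\int_0^tS(t-s)f(s)\df s.
\]
It is also the unique weak solution in $C([0,T];L^2(\Om))\cap L^2(0,T;H_0^1(\Om;w))$.

We call \eqref{eq} \emph{null controllable from $\om$ in time $T$} if, for every $\vp^0$, some $f\in L^2(Q)$ vanishing outside $\om\times(0,T)$ gives $\vp(T)=0$. The control of least norm then depends linearly and continuously on $\vp^0$, by the closed graph theorem. The norm of this map is the \emph{cost} $\mcC(T,\om)$. If null controllability fails, we put $\mcC(T,\om)=\infty$.

\section{Carleman estimate and controllability}\label{S3}

In this section we assume \eqref{H1} and \eqref{H2}. We prove a Carleman estimate for an $\ell^2$-valued elliptic operator, and pass from it to the parabolic equation.

Four parameters $\mu\ge1$, $\e\in(0,1)$, $\eta\in(0,1)$ and $\tau$ will be chosen, in this order. Until item (6) of Section \ref{S3.3}, all constants are independent of them. Set
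\[
\la=\eta\la_\tau,\qquad h=\frac{\e\de}{\mu},\qquad\si_0=\frac1{hR},\qquad L=w^{-1}\Div(w\nabla\,\cdot\,),\qquad D_i=\nabla d_i\cdot\nabla.
\]
On the real space $\ell^2$ of sequences $(U_k)_{k\ge0}$, define the weighted shift
\[
(BU)_k=b_{k+1}U_{k+1},\qquad b_k=2\la\min\{1,(k/\tau)^{1/2}\},
\]
and let $B_\pm=\frac12(B\pm B^*)$. Then
\begin{equation}\label{shift}
|BU|\le2\la|U|,\qquad|BU|^2-|B^*U|^2=\sum_{k\ge0}(b_k^2-b_{k+1}^2)U_k^2\ge-\frac{4\la^2}{\tau}|U|^2.
\end{equation}
We shall estimate the operator $L+\xi B$, where $\xi=(1-\chi(d/\de))/w$.

To construct the weight, regard $\La$ and $\de$ as functions of $R$. With $y=s/\de$, put
\[
\si(s,R)=\frac{\mu}{\de^2}\big[\langle y\rangle^{-1-\ga}+\La^{-1/2}\langle y\rangle^{-1/2}\big],\quad g(s,R)=\int_0^s\si(s',R)\df s',\quad F(s,R)=\int_0^sg(s',R)\df s'.
\]
For $0\le s\le R$, that is, for $0\le y\le\La$, direct calculation gives
\begin{equation}\label{symbol}
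\begin{gathered}
g\simeq\mu\de^{-1}\min\{y,1\},\qquad s\si\le g,\qquad F\le sg,\qquad|\pt_s\si|\le C\si\de^{-1}\min\{y,1\},\\
R|\pt_RH|+R^2|\pt_R^2H|\le CH\quad\text{for }H=\si,g,F.
\end{gathered}
\end{equation}
For $1\le i\le n$, write $\si_i=\si(d_i,R)$ and $g_i=g(d_i,R)$. Define
\[
\psi=\frac{\mu\La}{\e\kappa},\qquad\Phi=\psi+\sum_{i=1}^nF(d_i,R),\qquad\Theta=\si_0+\sum_{i=1}^n\si_i.
\]
Then $\Phi\in C^\infty(\overline\Om)$, $\La/\kappa\le\Phi\le C\mu\La/\e$, and $\nabla\psi=h^{-1}\nabla R$. From \eqref{symbol},
\begin{equation}\label{size}
\frac{\si_id_i}{R}\le\frac{g_i}{R}\le C\e\si_0,\qquad\Theta+\frac{\mu}{\de^2}\le\frac{C\e}{h^2},\qquad\si_i\le C\e\si_0\ \text{ where }d_i\ge s_0.
\end{equation}
We denote Hessians by two primes. By \eqref{logw} and \eqref{scales2}, $|\nabla R\cdot\nabla\log w|\le C/R$. The chain rule therefore gives $|\psi''|+|L\psi|\le C\si_0$ and
\begin{align}
h\nabla\Phi&=\nabla R+O(\e),\qquad D_i\Phi=g_i|\nabla d_i|^2+O(d_i\si_0),\label{grad}\\
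\Phi''&=\psi''+\sum_i\si_i\nabla d_i\otimes\nabla d_i+O(\e\si_0),\label{hess}\\
L\Phi&=L\psi+\sum_i|\nabla d_i|^2\Big(\si_i+p_i(d_i)\frac{g_i}{d_i}\Big)+O(\e\si_0).\label{lap}
\end{align}
Indeed, each term omitted in \eqref{hess} and \eqref{lap} is $O(g_i/R)$ for some $i$.

Fix $m_0\in C^\infty(\overline\Om)$ equal to $N+a_z+2\kappa-4$ within distance $s_0$ of each vertex $z$, and set
\[
m=m_0\si_0+\sum_i|\nabla d_i|^2\Big(\si_i+p_i(d_i+\de)\frac{g_i}{d_i}\Big),\qquad q=m-L\Phi,\qquad q_0=m_0\si_0-L\psi.
\]
The difference $|p_i(s+\de)-p_i(s)|$ is at most $C\langle y\rangle^{-1}$, and it tends to zero uniformly as $\tau\to\infty$. Hence it is $o(1)\langle y\rangle^{-\ga}$. Since $g/s\simeq\mu\de^{-2}\langle y\rangle^{-1}$, we obtain
\begin{equation}\label{q}
q=q_0+O(\e\si_0+\varpi\Theta),\qquad|q_0|\le C\si_0,\qquad|m|\le C\e h^{-2},
\end{equation}
where $\varpi=\varpi(\tau)\le1$ tends to zero as $\tau\to\infty$. Finally, $\xi$ is supported in $\{d\ge\de\}$, where $|\nabla\xi|\le C/(wd)$. So \eqref{layer1} yields
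\begin{equation}\label{xi}
\la\xi\le C\eta\de^{-2},\qquad\la|\nabla\xi|\le C\eta\de^{-3}\langle d/\de\rangle^{-1-\ga}\le C\eta\Theta/h.
\end{equation}

Let $(\cdot,\cdot)_w$ and $\|\cdot\|_w$ refer to $L^2(\Om,w\df x)$. Let $u$ be an $\ell^2$-valued function in $H_0^1(\Om;w)$ with $\|Lu\|_w<\infty$. Then $v=e^\Phi u$ has the same properties, and
\begin{equation}\label{conj}
e^\Phi(L+\xi B)u=P_1v+P_2v+qv,
\end{equation}
where
\[
P_1v=-2\nabla\Phi\cdot\nabla v-mv+\xi B_-v,\qquad P_2v=Lv+|\nabla\Phi|^2v+\xi B_+v.
\]
Quadratic expressions in $v$ are always summed over the components.

\subsection{Justification of the integration by parts}

For fixed parameters, $m$ and $\xi$ are Lipschitz and $L\Phi$ is bounded. Thus the identities involving only first derivatives of $v$ follow by density. So does $(Lv,\phi)_w=-(\nabla v,\nabla\phi)_w$ for $\phi\in H_0^1(\Om;w)$. The one remaining identity is obtained by the classical method of inner variations, which needs no regularity of $v$ at the edges.

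\begin{lemma}\label{L-Rellich}
For $v$ as above,
\[
-2(Lv,\nabla\Phi\cdot\nabla v)_w=\int_\Om\big[2\Phi''(\nabla v,\nabla v)-(L\Phi)|\nabla v|^2\big]w\df x.
\]
\end{lemma}

\begin{proof}
In this proof the constants may depend on the parameters. By \eqref{grad}, $|D_i\Phi|\le Cd_i$. Hence the flow $\Psi_t$ of $\nabla\Phi$ preserves $\Om$, and \eqref{weight} gives $|w\circ\Psi_t-w|\le C|t|w$ for small $|t|$. It follows that $v_t=v\circ\Psi_t$ belongs to $H_0^1(\Om;w)$, and that $(v_t-v)/t\to\nabla\Phi\cdot\nabla v$ for the norm $\|\cdot\|_w$. A change of variables gives
\[
\|\nabla v_t\|_w^2=\int_\Om\big|(D\Psi_t\circ\Psi_{-t})^{\top}\nabla v\big|^2(w\circ\Psi_{-t})\det D\Psi_{-t}\df x.
\]
By dominated convergence, the derivative of this expression at $t=0$ is the integral in the statement. Now $v$ minimizes $\phi\mapsto\|\nabla\phi\|_w^2+2(Lv,\phi)_w$ on $H_0^1(\Om;w)$. The derivative of this functional along $v_t$ therefore vanishes at $t=0$, which is the assertion.
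\end{proof}

\subsection{Computation of the inner products}

Using Lemma \ref{L-Rellich}, the antisymmetry of $B_-$ and the symmetry of $B_+$, we find
\begin{align*}
(P_1v,Lv)_w&=\int_\Om\big[2\Phi''(\nabla v,\nabla v)+q|\nabla v|^2+(\nabla m\cdot\nabla v)\cdot v-(\nabla\xi\cdot\nabla v)\cdot B_-v\big]w\df x,\\
(P_1v,|\nabla\Phi|^2v)_w&=\int_\Om\big[2\Phi''(\nabla\Phi,\nabla\Phi)-q|\nabla\Phi|^2\big]|v|^2w\df x,\\
(P_1v,\xi B_+v)_w&=\int_\Om\Big[(\nabla\xi\cdot\nabla\Phi-\xi q)B_+v\cdot v+\frac{\xi^2}4\big(|Bv|^2-|B^*v|^2\big)\Big]w\df x.
\end{align*}
Put $\mcE(v)=|\nabla v|^2+h^{-2}|v|^2$ and
\[
X=\int_\Om\si_0\mcE(v)w\df x,\quad Y=\int_\Om\Theta\mcE(v)w\df x,\quad G=\sum_i\int_\Om\si_i\big(|D_iv|^2+g_i^2|v|^2\big)w\df x.
\]
Adding the three identities and inserting \eqref{hess} and \eqref{q}, we get
\begin{equation}\label{split}
(P_1v,P_2v)_w=I_1+I_2+I_3+I_4+O(\e X+\varpi Y).
\end{equation}
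Here $I_4$ is the sum of the terms containing $\xi$, and
\begin{gather*}
I_1=2\sum_i\int_\Om\si_i\big(|D_iv|^2+(D_i\Phi)^2|v|^2\big)w\df x,\quad I_2=(\nabla m\cdot\nabla v,v)_w,\quad I_3=\int_\Om\mcQ\,w\df x,\\
\mcQ=2\psi''(\nabla v,\nabla v)+2\psi''(\nabla\Phi,\nabla\Phi)|v|^2+q_0\big(|\nabla v|^2-|\nabla\Phi|^2|v|^2\big).
\end{gather*}

\subsection{Estimates}\label{S3.3}

(1) Where $d_i<s_0$, \eqref{grad} gives $2(D_i\Phi)^2\ge g_i^2-Cd_i^2\si_0^2$, and \eqref{size} gives $\si_id_i^2\si_0^2\le C\e\si_0h^{-2}$. Where $d_i\ge s_0$, we have $\si_ig_i^2\le C\e\si_0h^{-2}$. Hence
\[
I_1\ge G-C\e X.
\]

(2) Although $g_i$ vanishes on the faces, $G$ controls $v$ in the whole layer. To see this, compute
\[
w^{-1}\Div(w\si_ig_i\nabla d_i)=|\nabla d_i|^2\Big(\si_i^2+g_i\,\pt_s\si(d_i,R)+p_i(d_i)\frac{\si_ig_i}{d_i}\Big)+O\Big(\frac{\si_ig_i}R\Big).
\]
We have $p_i\ge0$, and $|\pt_s\si|\le C\si g$ by \eqref{symbol}. In view of \eqref{size}, the right-hand side is at least $\si_i^2-C\si_ig_i^2-C\e\si_0h^{-2}$. Multiplying by $|v|^2w$ and integrating by parts, we obtain $\|\si_iv\|_w^2\le C(G+\e X)$. Since $\mu\de^{-2}\le C(\si_i+g_i^2)$, it follows that
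\begin{equation}\label{uncert}
\mu\sum_i\int_\Om\si_i\de^{-2}|v|^2w\df x\le C(G+\e X).
\end{equation}

(3) By \eqref{symbol} and the bound $|p_i'(s+\de)|\le C/(s+\de)$,
\[
|\pt_s(g/s)|+|p_i'(s+\de)|\,g/s\le C\mu\de^{-3}\langle y\rangle^{-2}\le C\si/\de.
\]
Thus $H=\si+p_i(s+\de)g/s$ satisfies $|\pt_sH|\le C\si/\de$ and $|H|+R|\pt_RH|\le C\mu\de^{-2}$. With \eqref{size}, this gives
\[
|\nabla m\cdot\nabla v|\le C\sum_i\si_i\de^{-1}|D_iv|+C\e\si_0h^{-1}|\nabla v|.
\]
By \eqref{uncert}, $|I_2|\le C\mu^{-1/2}G+C\e X$. We now fix $\mu$ so that
\[
|I_2|\le\tfrac12G+C\e X.
\]

(4) Choose $r_1\in(0,\min\{\e,s_0\})$ such that $|p_\Ga-\al_\Ga|\le\e$ on $(0,r_1]$ for every face. For large $\tau$, divide $\Om$ into
\[
\Om^1=\{r<r_*/\e\},\qquad\Om^2=\{r_*/\e\le r\le r_1\},\qquad\Om^3=\{r>r_1\}.
\]
The first two sets are empty if there is no vertex. Everywhere in $\Om$ we have $|\mcQ|\le C\si_0\mcE(v)$. In $\Om^2$, take the nearby vertex $z$ as the origin. Then
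\[
\nabla\psi=\si_0x,\qquad\psi''=\si_0\big(I+(\kappa-2)\nabla R\otimes\nabla R\big),\qquad|\nabla R|=1+O(\e).
\]
By \eqref{logw}, $L\psi=\si_0(N+\kappa-2+a_z+O(\e))$, so that $q_0=\si_0(\kappa-2+O(\e))$. Together with \eqref{grad}, this yields
\[
\mcQ\ge(\kappa-C\e)\si_0\mcE(v)-4\si_0|\nabla R\cdot\nabla v|^2\quad\text{in }\Om^2.
\]
The definition of $P_1$, with \eqref{grad}, \eqref{q} and \eqref{xi}, gives $|\nabla R\cdot\nabla v|\le h|P_1v|+C\e\mcE(v)^{1/2}$. Since $\si_0h^2\le\e$, we conclude that
\[
I_3\ge(\kappa-C\e)X-C\e\|P_1v\|_w^2-CX',\qquad X':=\int_{\Om^1\cup\Om^3}\si_0\mcE(v)w\df x.
\]

(5) By \eqref{xi} and $\La\le\tau$,
\[
\la^2\xi^2/\tau\le C\eta\de^{-4}\La^{-1}=C\eta\de^{-3}R^{-1}\le C\eta\si_0h^{-2}.
\]
Hence \eqref{shift}, \eqref{q} and \eqref{xi} imply $I_4\ge-C\eta Y$. Also $\|qv\|_w^2\le C\e X+C\varpi Y$ by \eqref{size} and \eqref{q}. We move $qv$ to the left in \eqref{conj}, take the squared norm, and use \eqref{split} with the above bounds. Fixing $\e$ small enough, we obtain
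\begin{equation}\label{first}
\|P_2v\|_w^2+G+X\le C\|e^\Phi(L+\xi B)u\|_w^2+CX'+C(\eta+\varpi)Y.
\end{equation}

(6) From now on the constants may depend on $\mu$ and $\e$, so that $h\simeq\de$. We have $|\nabla\si_i|\le C\si_i/h$, $\si_i\le Ch^{-2}$ and $|Lv|\le|P_2v|+Ch^{-2}|v|$. Integrating $(Lv,\si_iv)_w$ by parts therefore gives
\[
\int_\Om\si_i|\nabla v|^2w\df x\le C\|P_2v\|_w^2+C\int_\Om\si_ih^{-2}|v|^2w\df x.
\]
By \eqref{uncert}, $Y$ is at most a constant times the left-hand side of \eqref{first}. For small $\eta$ and large $\tau$, it follows that
\begin{equation}\label{second}
Y\le C\|e^\Phi(L+\xi B)u\|_w^2+CX'.
\end{equation}

(7) The second term in the definition of $\si$ gives
\[
\frac{\Theta}{\si_0}\ge\e\Big(\frac R{d+\de}\Big)^{1/2}\ge\e\Big(\frac{r_1}{d+\tau^{-1}}\Big)^{1/2}\quad\text{in }\Om^3.
\]
So there is $s_2>0$ such that, for large $\tau$, the part of $X'$ over $\Om^3\cap\{d<s_2\}$ is absorbed by the left-hand side of \eqref{second}. Put $K_0=\{d\ge s_2\}$. Since $\mcE(v)\simeq e^{2\Phi}\mcE(u)$, we have established the following estimate.

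\begin{theorem}\label{T-Carleman}
Assume \eqref{H1} and \eqref{H2}, and let $\mu,\e$ be fixed as above. There are a compact set $K_0\subset\Om$ and constants $\eta_*,\tau_*,C>0$ such that, for $0<\eta\le\eta_*$ and $\tau\ge\tau_*$,
\begin{equation}\label{Carleman}
\int_\Om\Theta e^{2\Phi}\mcE(u)w\df x\le C\|e^\Phi(L+\xi B)u\|_w^2+C\int_{\Om^1\cup K_0}\si_0e^{2\Phi}\mcE(u)w\df x
\end{equation}
for every $\ell^2$-valued $u\in H_0^1(\Om;w)$ with $\|Lu\|_w<\infty$.
\end{theorem}

\begin{corollary}\label{C-low}
Assume \eqref{H1} and \eqref{H2}. There are a compact set $K\subset\Om$ and constants $\eta,\tau_*,C>0$ such that, for $\tau\ge\tau_*$ and $\la=\eta\la_\tau$,
\begin{equation}\label{low}
\|u\|\le e^{C\tau}\sum_{k\ge0}(2\la)^{-k}\|\mcA^ku\|_{L^2(K)}\quad\text{for all }u\in\Ran\Pi_\la.
\end{equation}
\end{corollary}

\begin{proof}
Put $U_0=u$ and $U_k=\mcA^ku/(b_1\cdots b_k)$. Since $\tau^j/j!\le e^\tau$ for all $j$,
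\begin{equation}\label{bk}
(b_1\cdots b_k)^{-1}\le e^{\tau/2}(2\la)^{-k}.
\end{equation}
Thus $U=(U_k)$ is an $\ell^2$-valued element of $H_0^1(\Om;w)$, and $\mcA U=BU$. Denote by $I(U)$ the left-hand side of \eqref{Carleman} for $U$, and write $\mcN(\phi)^2=\int_\Om\mcE(\phi)w\df x$. The proof has three steps.

{\it Step 1.} The source in the boundary layer.

Let $\zeta=e^\Phi/h$, and choose $C_0$, independent of $\eta$ and $\tau$, with $|\nabla\zeta|^2\le(C_0-1)h^{-2}\zeta^2$. By \eqref{layer2} and the Lax--Milgram theorem, there is $V\in H_0^1(\Om;w)$ with
\[
\mcA V+C_0h^{-2}wV=\chi(d/\de)BU.
\]
Testing with $\zeta^2V$ and using \eqref{layer2}, we get
\[
\mcN(\zeta V)^2\le2\la\|\chi(d/\de)\zeta U\|\,\|\zeta V\|\le C\eta\,\mcN(\chi(d/\de)\zeta U)\,\mcN(\zeta V).
\]
On the support of $\chi(d/\de)$ we have $h^{-2}\le C\Theta$, so $\mcN(\chi(d/\de)\zeta U)^2\le CI(U)$. Hence
\begin{equation}\label{V}
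\int_\Om h^{-2}e^{2\Phi}\mcE(V)w\df x\le C\mcN(\zeta V)^2\le C\eta^2I(U).
\end{equation}
Now $(L+\xi B)(U-V)=-(\xi B+C_0h^{-2})V$, and this is bounded pointwise by $Ch^{-2}|V|$. We may therefore apply Theorem \ref{T-Carleman} to $U-V$. As $\Theta\le Ch^{-2}$, all terms containing $V$ are bounded by \eqref{V}. For small $\eta$ they are absorbed, and
\begin{equation}\label{IU}
I(U)\le C\int_{\Om^1\cup K_0}\si_0e^{2\Phi}\mcE(U)w\df x.
\end{equation}

{\it Step 2.} The vertices.

Throughout $\Om$ we have $\Theta\ge R^{-2}$ and $e^\Phi\ge e^{\La/\kappa}\ge\La^{1/\kappa}=R/r_*$. By \eqref{layer2},
\[
I(U)\ge r_*^{-2}\mcN(U)^2\ge C^{-1}r_*^{-2}\la_\tau\|U\|^2.
\]
In $\Om^1$ we have $R\simeq h\simeq r_*$, $r\le Ch$ and $\Phi\le C$. By \eqref{Hardy-v} and $\mcA U=BU$, the integral over $\Om^1$ in \eqref{IU} is at most
\[
Cr_*^{-2}\|U\|_{H^1(\Om;w)}^2\le Cr_*^{-2}(1+\eta\la_\tau)\|U\|^2.
\]
We fix $\eta$ small and then $\tau_*$ large, so that this term is absorbed too.

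{\it Step 3.} The interior term.

Let $K\subset\Om$ be a compact neighborhood of $K_0$. Caccioppoli's inequality gives $\|\nabla U\|_{L^2(K_0)}^2\le C(1+\la)\|U\|_{L^2(K)}^2$. Since $\Phi\le C\tau$, we arrive at $\|u\|\le\|U\|\le e^{C\tau}\|U\|_{L^2(K)}$. Now \eqref{low} follows from \eqref{bk}.
\end{proof}

\subsection{Controllability}

We use the following case of a theorem of Logunov and Malinnikova.

\begin{lemma}[{\cite[Theorem 5.1]{LM}}]\label{L-LM}
Let $O\subset\R^{N+1}$ be a bounded domain, $A$ a symmetric, Lipschitz and uniformly elliptic matrix on $O$, $K'\subset O$ a compact set, and $c>0$. There are $C>0$ and $\vt\in(0,1)$ such that
\[
\sup_{K'}|\nabla V|\le C\big(\sup_E|\nabla V|\big)^\vt\big(\sup_O|\nabla V|\big)^{1-\vt}
\]
whenever $\Div(A\nabla V)=0$ in $O$ and $E\subset K'$ has $N$-dimensional Hausdorff content greater than $c$.
\end{lemma}

We keep $\la=\eta\la_\tau$ as in Corollary \ref{C-low}, and set
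\[
t_\tau=\frac\tau\la=\frac1{\eta\tau W(1/\tau)}.
\]

\begin{lemma}\label{L-time}
For every $c_*>0$ there is $C>0$ with the following property. For $\tau\ge\tau_*$ and $u\in\Ran\Pi_\la$, there is a set $J_u\subset(0,t_\tau)$ with $|J_u|\ge\frac34t_\tau$ such that
\[
\|u\|\le e^{C\tau}\|S(t)u\|_{L^1(E)}
\]
for all $t\in J_u$ and all measurable $E\subset\Om$ with $|E|\ge c_*$.
\end{lemma}

\begin{proof}
Assume $\|u\|=1$. We argue in two steps.

{\it Step 1.} From time derivatives to most times.

The $k$-th term of the series in \eqref{low} is at most $2^{-k}$. Hence there are a constant $C_2\ge1$ and an index $k\le C_2\tau$ with $\la^{-k}\|\mcA^ku\|_{L^2(K)}\ge e^{-C\tau}$. For an integer $M>C_2\tau$, consider
\[
P(s)=\sum_{j<M}\frac{(-\tau s)^j}{j!}\la^{-j}\mcA^ju.
\]
Since $\tau^k/k!\ge C_2^{-C_2\tau}$, one coefficient of $P$ has $L^2(K)$-norm at least $e^{-C_3\tau}$.

By the Remez and Bernstein inequalities (see \cite{BE}), the coefficients of a real polynomial of degree less than $M$ are bounded by $C_4^M$ times the supremum of its modulus on any set $J\subset[0,1]$ with $|J|\ge\frac14$, where $C_4$ is absolute. Pairing $P$ with a unit vector of $L^2(K)$, we get
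\[
\sup_{s\in J}\|P(s)\|_{L^2(K)}\ge C_4^{-M}e^{-C_3\tau}.
\]
On the other hand, $\|S(st_\tau)u-P(s)\|\le\tau^M/M!\le(e\tau/M)^M$ on $[0,1]$. For $M=\lceil C_5\tau\rceil$ with $C_5$ large, this is at most half of the preceding lower bound. Consequently, for a suitable $C$, the set
\[
J_u=\{t\in(0,t_\tau):\|S(t)u\|_{L^2(K)}\ge e^{-C\tau}\}
\]
has measure at least $\frac34t_\tau$.

{\it Step 2.} From $K$ to $E$.

Let $t\in J_u$ and $\phi=S(t)u$. The function $V(\cdot,s)=\mcA^{-1/2}\sinh(s\mcA^{1/2})\phi$ solves $\pt_s^2V+\Div(w\nabla V)=0$, and $|\nabla_{x,s}V(x,0)|=|\phi(x)|$. Choose a compact set $K_1\supset K$ in $\Om$ with $|\Om\setminus K_1|\le c_*/4$, and a domain $O\Subset\Om\times(-1,1)$ containing $K_1\times\{0\}$. Interior elliptic estimates give $\sup_O|\nabla V|\le Ce^{\sqrt\la}\le e^{C\tau}$. By Chebyshev's inequality, $|\phi|\le4c_*^{-1}\|\phi\|_{L^1(E)}$ on a subset of $E\cap K_1$ of measure at least $c_*/2$. Lemma \ref{L-LM} now gives
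\[
e^{-C\tau}\le\|\phi\|_{L^2(K)}\le e^{C\tau}\|\phi\|_{L^1(E)}^\vt,
\]
which proves the lemma.
\end{proof}

\begin{theorem}\label{T-control}
Let $w$ be a weight \eqref{weight} satisfying \eqref{H1} and \eqref{H2}. Let $T>0$, and let $D\subset Q$ be measurable with $|D|>0$. There is $C_D>0$ such that, for every $\vp^0\in L^2(\Om)$, some $f\in L^\infty(Q)$ vanishing outside $D$ satisfies
\[
\vp(T)=0,\qquad\|f\|_{L^\infty(Q)}\le C_D\|\vp^0\|.
\]
If $D=\om\times(0,T)$, one can take $C_D=e^{C\tau}$ for any $\tau\ge\tau_*$ such that
\begin{equation}\label{cost}
C\int_0^{1/\tau}\frac{\df s}{W(s)}\le T,
\end{equation}
where $W$ is given by Lemma \ref{L-W}, and $C,\tau_*$ do not depend on $T$.
\end{theorem}

\begin{proof}
Let $E_t=\{x:(x,T-t)\in D\}$. Choose $c_*>0$ such that $J=\{t\in(0,T):|E_t|\ge c_*\}$ has positive measure. Let $u^0\in L^2(\Om)$ and $u(t)=S(t)u^0$. We proceed in three steps.

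{\it Step 1.} An estimate on one interval.

Let $\tau\ge\tau_*$, let $I=(t',t'+t_\tau)\subset(0,T)$ satisfy $|J\cap I|\ge t_\tau/2$, and let $0\le t''\le t'$. Put $\phi=\Pi_\la u(t')$. For $t\ge t'$,
\[
\|u(t)-S(t-t')\phi\|\le e^{-\la(t'-t'')}\|u(t'')\|.
\]
Apply Lemma \ref{L-time} to $\phi$, with $E=E_t$, and average over $t\in J\cap(t'+J_\phi)$. This set has measure at least $t_\tau/4\ge1/(C\tau)$. We obtain a constant $C_1$, independent of $\tau,t',t''$ and $T$, such that
\begin{equation}\label{onestep}
e^{-C_1\tau}\|u(t')\|\le\int_I\|u(t)\|_{L^1(E_t)}\df t+e^{-\la(t'-t'')}\|u(t'')\|.
\end{equation}
For $t''=t'-2C_1t_\tau$, the last exponential equals $e^{-2C_1\tau}$.

{\it Step 2.} Choice of the intervals.

By Lebesgue's density theorem, there is an interval $(T',T_0)\subset(0,T)$ in which $J$ has relative measure at least $\frac34$. Put $t_j=t_{2^j\tau}$. By \eqref{W1}, $\sum_{j\ge0}t_j\le C\int_0^{1/\tau}\df s/W(s)$. Since $1/W$ is integrable, we can fix $\tau\ge\tau_*$ with
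\begin{equation}\label{sum}
(2C_1+1)\sum_{j\ge0}t_j<\tfrac14(T_0-T').
\end{equation}
Suppose that $T_j$ has been defined. For $i=0,1,\dots$, examine in turn those intervals $(T_j-(i+1)t_j,T_j-it_j)$ whose left endpoint exceeds $T'+2C_1t_j$. Let $I_j$ be the first one with $|J\cap I_j|\ge t_j/2$, and set $T_{j+1}=\inf I_j-2C_1t_j>T'$.

Such an interval always exists. Otherwise $(T',T_0)$ would consist of the intervals rejected so far, in which $J$ has relative measure less than $\frac12$, and of a set of measure at most $(2C_1+1)(t_0+\dots+t_j)$. By \eqref{sum}, this contradicts the choice of $(T',T_0)$.

{\it Step 3.} Observability and duality.

Since $\|u(t)\|$ is nonincreasing, \eqref{onestep} gives
\[
e^{-C_12^j\tau}\|u(T_j)\|-e^{-C_12^{j+1}\tau}\|u(T_{j+1})\|\le\int_{I_j}\|u(t)\|_{L^1(E_t)}\df t.
\]
The intervals $I_j$ are disjoint. Summing over $j$, we find
\[
\|u(T)\|\le e^{C_1\tau}\iint_D|u(x,T-t)|\df x\df t.
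\]
Thus $u(\cdot,T-\cdot)|_D\mapsto-(\vp^0,u(T))_{L^2(\Om)}$ is a well-defined bounded functional on a subspace of $L^1(D)$. By the Hahn--Banach theorem, it is represented by some $f\in L^\infty(D)$ of norm at most $e^{C_1\tau}\|\vp^0\|$. Extend $f$ by zero. Duhamel's formula gives $(\vp(T),u^0)_{L^2(\Om)}=0$ for all $u^0$, so $\vp(T)=0$.

If $D=\om\times(0,T)$, we take $c_*=|\om|$ and $(T',T_0)=(0,T)$. Then \eqref{sum} follows from \eqref{cost}.
\end{proof}

\begin{remark}
A Carleman weight with zero normal derivative at the degenerate side is used in \cite{YGZ}. Convexification at the scale of the boundary layer appears in \cite{LW}, for functions supported outside the layer. Step 1 of Corollary \ref{C-low} is in the spirit of Carleman estimates with $H^{-1}$ sources \cite{IP}, and the use of Lemma \ref{L-LM} follows \cite{BM}. The telescoping argument is the Lebeau--Robbiano method \cite{LR} in the form of \cite{Miller,AEWZ}. A logarithmic refinement of that method, and the derivation of parabolic controllability from stationary resolvent estimates, can be found in \cite{DM}.
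\end{remark}

\section{Lack of controllability}\label{S4}

We now show that \eqref{H1} is sharp for power weights on the cube and for borderline weights on the square. The auxiliary notation of Section \ref{S3} is no longer in force.

\subsection{Power weights on the cube}

In general the eigenfunctions for \eqref{power} are not explicit. We show instead that reachable states are analytic along an edge, by means of the complex distortions used in the theory of resonances \cite{Hunziker}.

\begin{lemma}\label{L-lower}
Let $\Om=(0,1)^N$, let $w$ and $a$ be given by \eqref{power}, and let $\om$ be measurable with $\overline\om\subset\Om$. There are $c,C,k_0>0$ such that
\[
\mcC(T,\om)\ge c\exp\big(ck-CT(1+k^{2-a})\big)\quad\text{for all }k\ge k_0,\ T>0.
\]
\end{lemma}

\begin{proof}
After a symmetry of the cube, $a=\al_1+\dots+\al_{N-1}$. Let $z=(0,\dots,0,\frac12)$, and take $r_0\in(0,\frac18)$ such that $\{|x-z|\le2r_0\}$ does not meet $\overline\om$. Let $\zeta$ be a smooth function supported in this ball, with $\zeta=1$ for $|x-z|\le r_0$. There are two steps.

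{\it Step 1.} Analyticity of reachable states.

Let $y$ solve \eqref{eq} with $y(0)=0$ and with $f$ vanishing outside $\om\times(0,T)$. For small real $\vt$, the map $\Psi_\vt(x)=x+\vt\zeta(x)e_N$ is a diffeomorphism of $\Om$ which preserves $H_0^1(\Om;w)$ and leaves $f$ unchanged. Put $b(s)=s^{\al_N}(1-s)^{\be_N}$ and
\[
J_\vt=1+\vt\pt_{x_N}\zeta,\qquad A_\vt=\frac{b(x_N+\vt\zeta)}{b(x_N)}J_\vt(D\Psi_\vt)^{-1}(D\Psi_\vt)^{-\top}.
\]
A change of variables shows that $y_\vt=y\circ\Psi_\vt$ satisfies $y_\vt(0)=0$ and
\begin{equation}\label{dist}
\frac{\mathrm d}{\mathrm dt}\int_\Om y_\vt\overline\phi\df x+\int_\Om wA_\vt\nabla y_\vt\cdot\nabla(\overline\phi/J_\vt)\df x=\int_\Om f\overline\phi\df x\quad\text{for }\phi\in H_0^1(\Om;w).
\end{equation}
The second integral defines a bounded form on $H_0^1(\Om;w)$ which is holomorphic in $\vt$ near a small disc $|\vt|\le\vt_0$. If $\vt_0$ is small, its real part at $(\phi,\phi)$ is at least $\frac12\int_\Om w|\nabla\phi|^2\df x-\|\phi\|^2$. By Lions' theorem \cite[Chapter 3]{LiMa}, the parabolic operator in \eqref{dist} is then an isomorphism between the usual energy spaces. It depends holomorphically on $\vt$, and so does its inverse. Thus $y_\vt(T)\in L^2(\Om)$ extends holomorphically to $|\vt|\le\vt_0$, and the energy estimate gives $\|y_\vt(T)\|\le e^{2T}\|f\|_{L^2(Q)}$. Note that $\vt_0$ does not depend on $T$.

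{\it Step 2.} An oscillating state of low energy.

Fix a real nonzero $\phi_0\in C_0^\infty((1,2)^N)$. For large $k$, put $\phi(x)=\phi_0(k(x-z))$, $M=\lfloor\vt_0k/4\rfloor$ and
\[
g(x)=\sum_{j=0}^M(-1)^{M-j}\binom Mj\phi(x-je_N/k).
\]
Then $(y(T),g)_{L^2(\Om)}$ is the $M$-th difference, with step $1/k$, of $\vt\mapsto\int_\Om y_\vt(T)\phi\df x$ at $\vt=0$. Cauchy's estimates yield
\begin{equation}\label{diff}
|(y(T),g)_{L^2(\Om)}|\le M!\Big(\frac2{k\vt_0}\Big)^Me^{2T}\|f\|_{L^2(Q)}\|\phi\|\le2^{-M}e^{2T}\|f\|_{L^2(Q)}\|g\|,
\end{equation}
because the translates of $\phi$ have disjoint supports. On these supports $w\le Ck^{-a}$. Hence $\int_\Om w|\nabla g|^2\df x\le\frac12\la\|g\|^2$ with $\la=Ck^{2-a}$, and so $\|\Pi_\la g\|^2\ge\frac12\|g\|^2$.

Assume $\mcC(T,\om)<\infty$, and let $f$ be the least-norm null control for $\vp^0=-e^{T\mcA}\Pi_\la g$. Then $y(T)=\Pi_\la g$ and $\|f\|_{L^2(Q)}\le\mcC(T,\om)e^{\la T}\|g\|$. Now \eqref{diff} gives $\frac12\le2^{-M}e^{(2+\la)T}\mcC(T,\om)$, as required.
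\end{proof}

\begin{theorem}\label{T-power}
Let $\Om=(0,1)^N$ with $N\ge2$, and let $w$ and $a$ be given by \eqref{power}. Let $\om$ be measurable, with $|\om|>0$ and $\overline\om\subset\Om$.
\begin{enumerate}
\item[(i)] If $a<1$, then \eqref{eq} is null controllable from $\om$ in every time $T>0$. If $0<a<1$, then $\log\mcC(T,\om)\simeq T^{-1/(1-a)}$ for small $T$.
\item[(ii)] If $a=1$, then \eqref{eq} is not null controllable from $\om$ when $T$ is small.
\item[(iii)] If $a>1$, then \eqref{eq} is not null controllable from $\om$ in any time.
\end{enumerate}
\end{theorem}

\begin{proof}
If $a<1$, then \eqref{H1} holds, and $a_z\le Na/(N-1)<2$ at every vertex. So Theorem \ref{T-control} applies. For $0<a<1$, condition \eqref{cost} with $W(s)=s^a$ holds for $\tau=CT^{-1/(1-a)}$, which gives the upper bound for the cost. The lower bound follows from Lemma \ref{L-lower} with $k=(c/(2CT))^{1/(1-a)}$. Letting $k\to\infty$ in the same lemma proves (ii) and (iii).
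\end{proof}

\subsection{Borderline weights on the square}

Let $\Om=(0,1)^2$ and $w=\rho(x_2)$, where $\rho\in C^2((0,1])$ is positive and
\begin{equation}\label{border}
\rho(s)=s\,\mcL\Big(\log\frac1s\Big),\qquad0\le\mcL'(t)\le\frac{C\mcL(t)}t,\quad|\mcL''(t)|\le\frac{C\mcL(t)}{t^2}\quad\text{for large }t.
\end{equation}
Near zero, $\rho$ coincides with a profile of order one. Thus $w$ has the form \eqref{weight}, \eqref{H2} holds, and \eqref{H1} means that $1/w\in L^1(\Om)$. Following an idea of Koenig \cite{Koenig} for the Grushin equation, we continue an eigenvalue to complex tangential frequencies.

\begin{lemma}\label{L-branch}
Assume \eqref{border} and $\int_0^1\df s/\rho(s)=\infty$. There are $k_1>1$, $c_0\in\R$, and holomorphic maps $k\mapsto\la(k)\in\mathbb C$ and $k\mapsto Y_k\in L^2(0,1)$ on
\[
\mcD=\{k\in\mathbb C:|k|>k_1,\ \re k>|k|/\log^2|k|\}
\]
such that, with $t=\log|k|$,
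\begin{equation}\label{branch}
\big|\la(k)/k-\mcL(t)-(c_0+i\arg k)\mcL'(t)\big|\le t^{-7/4}\mcL(t),\qquad\|Y_k\|_{L^2(0,1)}\le Ce^{|k|^{1/2}}.
\end{equation}
For $k\in\mcD\cap\pi\N$, the function $\sin(kx_1)Y_k(x_2)$ is a real eigenfunction of $\mcA$ with eigenvalue $\la(k)$.
\end{lemma}

\begin{proof}
The proof consists of four steps.

{\it Step 1.} The regular solution.

Since $s/\rho(s)$ is bounded, the Volterra equation
\[
Y(s)=1+\int_0^s\frac1{\rho(s')}\int_0^{s'}(k^2\rho-\la)Y\df s''\df s'
\]
has a unique continuous solution on $[0,1]$. It is entire in $(k,\la)$, has a bounded derivative, and solves
\begin{equation}\label{ode}
-(\rho Y')'+k^2\rho Y=\la Y.
\end{equation}
The cutoffs $\zeta_j(s)=\max\{0,1-j^{-1}\int_s^1\df s'/\rho\}$ vanish near $0$, tend to $1$, and satisfy $\int_0^1\rho|\zeta_j'|^2\df s=1/j$. Hence, if $Y(1)=0$ and $k$ is a positive multiple of $\pi$, then $\sin(kx_1)Y(x_2)$ belongs to $H_0^1(\Om;w)$. It is then an eigenfunction of $\mcA$, so $\la$ and $Y$ are real. It remains to solve the equation $Y(1)=0$.

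{\it Step 2.} An approximation of $\rho'$.

Let $k\in\mcD$ with $k_1$ large. Write $\mcL,\mcL'$ for the values at $t$, and put $s_1=1/|k|$ and $s_2=t^6/|k|$, so that $s_2\re k\ge t^4$. Let $c_0=\ga_E+\log2-1$, where $\ga_E$ is Euler's constant, and set
\[
\Delta=\mcL+(c_0+i\arg k)\mcL'-\la/k.
\]
We let $\la$ vary in the disc $|\Delta|\le t^{-7/4}\mcL$. For a function $V$ on $(0,s_2]$, put
\[
[V]=\sup_{0<s\le s_1}(|k|s)^{1/2}|V(s)|+\int_{s_1}^{s_2}|V'|\df s.
\]
Estimating directly on $(0,s_1)$ and integrating by parts on $(s_1,s_2)$, we get
\begin{equation}\label{osc}
\Big|k\int_s^{s_2}V(s')e^{-2k(s'-s)}\df s'\Big|\le C[V]\quad\text{for }0\le s\le s_2.
\end{equation}
For $s\le s_2$ and $t'=\log(1/s)$, condition \eqref{border} gives $\mcL/C\le\mcL(t')\le C\mcL e^{(t'-t)_+/4}$. Since $\rho'(s)=\mcL(t')-\mcL'(t')$, we can write
\[
\rho'(s)=\mcL-\mcL'-\mcL'\log(|k|s)+E(s),
\]
where $E(s_1)=0$ and $|sE'(s)|\le C\mcL t^{-2}(1+|t'-t|)e^{(t'-t)_+/4}$. Hence $[E]\le C\mcL t^{-2}\log^2t$. From now on, let
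\[
V=\rho'-\la/k,\qquad M(s)=k\int_s^{s_2}V(s')e^{-2ks'}\df s'.
\]
We use \eqref{osc} and the formula $2k\int_0^\infty\log(|k|s)e^{-2ks}\df s=-\ga_E-\log2-i\arg k$. The integrals of the explicit terms beyond $s_2$ are negligible, because $|e^{-2ks_2}|\le e^{-2t^4}$. We obtain
\begin{equation}\label{M}
[V]+\sup_{[0,s_2]}|Me^{2ks}|\le C\mcL t^{-1}\log t,\qquad2M(0)=\Delta+O(\mcL t^{-2}\log^2t).
\end{equation}

{\it Step 3.} The solution on $[0,s_2]$.

Put $Z=e^{-ks}Y$ and $J_\pm=\rho e^{-ks}(Y'\pm kY)$. Then $Z(0)=1$, $J_+(0)=0$, $J_+-J_-=2k\rho Z$, and
\begin{equation}\label{system}
Z'=-2kZ+J_+/\rho,\qquad J_+'=kVZ,\qquad J_-'=-2kJ_--(\la+k\rho')Z.
\end{equation}
Let $I=\int_0^{s_2}|J_+|\rho^{-1}\df s$, which is finite. The first equation gives $|Z|\le1+I$. The second gives $|J_+|\le2[V](|k|s)^{1/2}(1+I)$ on $(0,s_1)$. Writing it as $J_+'=-M'e^{2ks}Z$ and integrating by parts, we also find
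\begin{equation}\label{Jplus}
J_+(s)=M(0)-M(s)e^{2ks}Z(s)+\int_0^sMe^{2ks'}J_+\rho^{-1}\df s'.
\end{equation}
Thus $|J_+|\le C\mcL t^{-1}(\log t)(1+I)$ on $[0,s_2]$. As $\rho\ge s\mcL/C$ there, the two bounds for $J_+$ imply $I\le Ct^{-1}(\log^2t)(1+I)$. For large $k_1$, it follows that $I\le Ct^{-1}\log^2t$, $|Z|\le2$ and $|J_+|\le\mcL$. Then \eqref{M} and \eqref{Jplus} give
\begin{equation}\label{Jp}
2J_+(s_2)=\Delta+O(\mcL t^{-2}\log^3t).
\end{equation}
On $[s_2/2,s_2]$ we have $\rho\simeq s_2\mcL$ and $|J_-|\le Ct^6\mcL$. Substituting $Z=(J_+-J_-)/(2k\rho)$ in the last equation of \eqref{system}, we get $|J_-'+2kJ_-|\le Cs_2^{-1}(\mcL+|J_-|)$. Since $s_2\re k\ge t^4$, Gronwall's inequality yields
\begin{equation}\label{Jm}
|J_-(s_2)|\le Ct^{-4}\mcL.
\end{equation}

{\it Step 4.} The condition at $s=1$.

On $[s_2,1]$ we have $\rho\ge s_2\mcL/C$, and hence $\rho|k|\re k\ge2|\la|$. Let $\phi$ solve \eqref{ode} with $\phi(1)=0$. Multiplying the equation by $\overline{k\phi}$, integrating and taking real parts, we obtain
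\begin{equation}\label{energy}
-\re\big(\rho\phi'\overline{k\phi}\big)(s_2)\ge|k\la|\int_{s_2}^1|\phi|^2\df s.
\end{equation}
Take $\phi'(1)=1$. Then $|\phi'+k\phi|<|\phi'-k\phi|$ at $s_2$. So the quotient $\varkappa=(\phi'+k\phi)(s_2)/(\phi'-k\phi)(s_2)$ is holomorphic in $\la$, and $|\varkappa|<1$. The Wronskian $\rho(Y\phi'-Y'\phi)$ is constant, which gives
\[
J_+(s_2)-\varkappa J_-(s_2)=\frac{2ke^{-ks_2}\rho(1)}{(\phi'-k\phi)(s_2)}\,Y(1).
\]
By \eqref{Jp} and \eqref{Jm}, the left-hand side is $\Delta/2+o(t^{-7/4}\mcL)$. By Rouch\'e's theorem, $Y(1)$ has exactly one zero $\la(k)$ in our disc, and this zero is simple and interior. The disc varies continuously with $k$, so $\la(k)$ is holomorphic by the implicit function theorem.

Let $Y_k$ be the corresponding solution. Step 3 gives $|Y_k|\le2e^{t^6}$ on $[0,s_2]$ and $|\rho Y_k'|(s_2)\le C\mcL e^{t^6}$. Applying \eqref{energy} to $Y_k$, we get $\|Y_k\|_{L^2(0,1)}\le Ce^{t^6}$, which completes \eqref{branch}.
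\end{proof}

\begin{theorem}\label{T-border}
Let $\Om=(0,1)^2$, let $w=\rho(x_2)$ satisfy \eqref{border}, and let $T>0$. Then \eqref{eq} is null controllable in time $T$ from every nonempty open set if and only if
\[
\int_0^1\frac{\df s}{\rho(s)}<\infty.
\]
If the integral converges, every set of positive measure may be used. If it diverges, null controllability fails even from $\om=(0,b)\times(0,1)$, for each $b\in(0,1)$.
\end{theorem}

\begin{proof}
The positive part follows from Theorem \ref{T-control}. Assume that the integral diverges. We prove the negative part in two steps.

{\it Step 1.} A half-plane on which $\re\la>0$.

Fix a large $u_0$, and put $\e(u)=\mcL'(u)/\mcL(u)+u^{-3/2}$ for $u\ge u_0$. Then $0<\e\le C/u$ and $|\e'|\le C/u^2$. For $\re\zeta>0$, define
\[
k(\zeta)=\zeta\exp\Big(-\int_{u_0}^\infty\frac{\zeta}{\zeta+e^u}\,\e(u)\df u\Big).
\]
Write $\zeta=e^{v+i\vt}$ with $|\vt|<\pi/2$. The function $u\mapsto\zeta/(\zeta+e^u)-\mathbf 1_{\{u<v\}}$ is bounded in modulus by $e^{-|u-v|}$, and its integral over $\R$ is $i\vt$. So the integral defining $k(\zeta)$ equals $\int_{u_0}^v\e\df u+i\vt\e(v)+O(v^{-2})$ for large $v$. Therefore
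\begin{equation}\label{map}
|k(\zeta)|\simeq\frac{|\zeta|}{\mcL(v)},\qquad\arg k(\zeta)=\vt(1-\e(v))+O(v^{-2}),\qquad\log|k(\zeta)|=v+O(\log v).
\end{equation}
In particular, $|\arg k(\zeta)|\le\pi/2-v^{-3/2}$ and $k(\zeta)\in\mcD$ for large $v$. By \eqref{branch},
\[
\arg\la(k(\zeta))=\Big(1+\frac{\mcL'(v)}{\mcL(v)}\Big)\arg k(\zeta)+O(v^{-7/4})=\vt(1-v^{-3/2})+O(v^{-7/4}).
\]
Hence, for a large $\zeta_0>0$, we have $k(\zeta)\in\mcD$ and $\re\la(k(\zeta))>0$ whenever $\re\zeta\ge\zeta_0$. On the real axis $k(\zeta)$ is real and tends to infinity. We can thus choose $k_0\in\pi\N$ in the image of $(\zeta_0,\infty)$.

{\it Step 2.} A uniqueness argument of Carlson's type.

Suppose that a control $f$, acting in $\om=(0,b)\times(0,1)$, steers $\vp^0=\sin(k_0x_1)Y_{k_0}(x_2)$ to zero. The function
\[
G(k)=\int_0^T\!\!\int_\om f(x,t)e^{-(T-t)\la(k)}\sin(kx_1)Y_k(x_2)\df x\df t
\]
is holomorphic in $\mcD$. Testing $\vp(T)=0$ against the eigenfunctions of Lemma \ref{L-branch} shows that $G(k_0)\ne0$, and that $G$ vanishes at all other points of $\mcD\cap\pi\N$. Thus $H(k)=(k-k_0)G(k)/\sin k$ is holomorphic in $\mcD$, and $H(k_0)\ne0$.

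Where $\re\la(k)\ge0$, we have $|G(k)|\le C\exp(|k|^{1/2}+b|\im k|)$. Outside the discs $|k-j\pi|<1$, we have $|\sin k|\ge C^{-1}e^{|\im k|}$. For large $j$ the closures of these discs lie in $\mcD\cap\{\re\la>0\}$, so the maximum principle extends the resulting bound for $H$ to them. Consequently,
\[
|H(k(\zeta))|\le C\exp\big(C|\zeta|^{1/2}-(1-b)|\im k(\zeta)|\big)\quad\text{for }\re\zeta\ge\zeta_0.
\]
The function $H_1(\zeta)=H(k(\zeta))e^{-2C\sqrt\zeta}$ is therefore holomorphic and bounded in this half-plane, and it is not identically zero. For such a function,
\[
\int_\R\frac{\log|H_1(\zeta_0+iy)|}{1+y^2}\df y>-\infty;
\]
see \cite[Chapter III]{Koosis}. But \eqref{map} gives $\im k(\zeta_0+iy)\ge C^{-1}y/\mcL(\log y)$ for large $y$. The last integral thus equals $-\infty$, because
\[
\int_1^\infty\frac{\df y}{y\,\mcL(\log y)}=\int_0^1\frac{\df s}{\rho(s)}=\infty.
\]
This contradiction proves the theorem.
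\end{proof}

\begin{remark}
The weights $w=x_2\log^\be(e/x_2)$, $\be\ge0$, vanish faster than every $x_2^\al$ with $\al<1$. By Theorem \ref{T-border}, they give null controllability from every open set exactly when $\be>1$. In that case \eqref{cost} bounds the cost by $\exp\exp(CT^{-1/(\be-1)})$ for small $T$.
\end{remark}

\end{document}
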